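# Inexact best replies in repeated play against Nature

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Suppose that a game against Nature, with $m$ states and bounded losses, is played $n$ times. Before each step the player forms a randomized forecast, and he then replies to it. The forecast is made from Nature's earlier moves alone, without knowledge of the game or of the replies. The regret is the expected average loss minus the Bayes loss against the final relative frequencies. We ask how much regret must be accepted when the replies are only $\varepsilon$-optimal.

Hannan [1] obtained regret of order $n^{-1/2}$ from exact replies to randomized relative frequencies. Jílovec and Šubert [2] treated two states and arbitrary action sets, and admitted replies with tolerances $\varepsilon_k$. Their Theorem 3 assumes that the replies are *regular* and that the tolerances satisfy a condition which, for monotone sequences, means $\varepsilon_k=O(k^{-3/2})$. They expected the number of states to be immaterial.

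The same accuracy is demanded in later analyses of following the perturbed leader [3] with an approximate minimizer [4, 5]. In our normalization those bounds contain a term $n\varepsilon$. For exact replies the problem is now studied as U-calibration [6], and the optimal order is $\sqrt{m/n}$ for $n\ge m$ [7]. Tight error bounds are known for inexact mirror descent [8], but they concern that particular algorithm. The method of [9] calls an approximate minimizer repeatedly and inspects its answers.

Calibrated forecasts [10] serve every fixed $\varepsilon$-optimal way of replying, but calibration is impossible at the rate $n^{-1/2}$ [11]. This rate has been reached up to logarithms, even for swap regret, for exact replies with two states [12] and for a special kind of approximate reply with finitely many actions [13].

Here we allow arbitrary $\varepsilon$-optimal replies. For fixed $m$, with $n$ and $\varepsilon$ known, the minimax regret turns out to have the following order.

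| Way of replying | Forecasts may use | $m=2$ | $m\ge3$ |
|---|---|---|---|
| may change at each step | the whole past | $n^{-1/2}+\varepsilon^{1/3}$ | $n^{-1/2}+\varepsilon^{1/3}$ |
| the same at all steps | only the counts of past states | $n^{-1/2}+\varepsilon^{1/2}$ | $n^{-1/2}+\varepsilon^{1/3}$ |
| the same at all steps | the whole past | $n^{-1/2}+\varepsilon$, up to logarithms | $n^{-1/2}+\varepsilon$, up to logarithms |

The rows are Theorems 1, 2 and 3. Theorem 1 also gives the exact dependence on $m$. The lower bounds of Theorem 2 cover every randomization of the relative frequencies, and they show that for such rules two states and three states behave differently. Theorem 3, which is nonconstructive, shows that these rules are far from optimal. Other rules tolerate $\varepsilon=n^{-1/2}$ for any fixed number of states, at the cost of logarithmic factors.

In Section IV we prove that, for monotone tolerances and without regularity, the condition of [2] is necessary and sufficient for a regret bound of order $n^{-1/2}$.

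## II. PREREQUISITES

The letters $C,c$ denote positive absolute constants, and $\asymp$ means equality up to such constants. For $y\in\mathbb R^m$, $m\ge2$, put $[y]=\sum_i y_i$, and let $H=\{x:[x]=1\}$. The states are identified with the unit vectors $e_1,\dots,e_m$. Nature's moves are $\vartheta_1,\vartheta_2,\dots$, and we write $S_k=\vartheta_1+\dots+\vartheta_k$ and $\bar\vartheta_k=S_k/k$.

A *game* is a nonempty set $A\subset[0,1]^m$ of loss vectors. Its Bayes loss
$$\Phi(y)=\inf_{a\in A}\langle y,a\rangle,\qquad y\in\mathbb R^m,$$
is concave, positively homogeneous, nondecreasing in each coordinate and 1-Lipschitz for $\|\cdot\|_1$.

A *strategy* is a Borel map $b:H\to A$. It is *$\varepsilon$-optimal* if $\langle x,b(x)\rangle\le\Phi(x)+\varepsilon$ for all $x\in H$. Thus, as in [2], forecasts may have negative coordinates. Among our upper bounds only Theorem 3 uses this freedom.

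For $[y]>0$ write $b(y)=b(y/[y])$. Since $\langle y-Lq,b(y)\rangle\ge\Phi(y-Lq)$, an $\varepsilon$-optimal strategy satisfies
$$L\langle q,b(y)\rangle\le\Phi(y)-\Phi(y-Lq)+\varepsilon[y],\qquad q\in\mathbb R^m,\ L>0.\tag{1}$$

A *rule* assigns to each history $\vartheta_1,\dots,\vartheta_{k-1}$ the distribution of a forecast $x_k\in H$. It is a *frequency rule* if this distribution depends only on $S_{k-1}$, which also determines $k$. All the rules of [2] are frequency rules. If the strategy $b_k$ is used at step $k$, the regret is
$$R_n=\frac1n\sum_{k=1}^n\mathsf E\langle\vartheta_k,b_k(x_k)\rangle-\Phi(\bar\vartheta_n).$$
Here the expectation is over the forecasts only. The game, the strategies and the moves are fixed before play.

For $0<\varepsilon\le1$ define the following quantities. The rules may depend on $m,n,\varepsilon$.

- $V$ is the infimum over rules of the supremum of $R_n$ over games, moves and $\varepsilon$-optimal strategies $b_1,\dots,b_n$.
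- $V_{\rm fix}$ is defined in the same way, with $b_1=\dots=b_n$.
- $V_{\rm fr}$ is defined as $V_{\rm fix}$, with frequency rules only.

Clearly $V_{\rm fix}\le\min(V,V_{\rm fr})$.

Our examples are quadratic games. As in [8], they use the fact that an approximate minimizer of a quadratic function can lie relatively far from the exact one. For $0<\alpha\le2$ and $v\in[-1,1]^m$, the game $G(\alpha,v)$ has actions $u\in[-1,1]$ and loss
$$w(x,u)=\frac12+\frac{\alpha u^2}{8}-\frac{\langle v,x\rangle u}{4},\qquad x\in H.$$
The action $u=0$ shows that $\Phi\le1/2$ on $H$. The exact reply $u^*(x)$ is the point of $[-1,1]$ nearest to $\langle v,x\rangle/\alpha$. If $|\langle v,x\rangle|\le\alpha/2$ and $|d|\le1/2$, then for $y\in H$
$$w(y,u^*(x)+d)-w(y,u^*(x))=\frac d4\langle v,x-y\rangle+\frac{\alpha d^2}{8}.\tag{2}$$
In particular, the shifted reply is $\alpha d^2/8$-optimal against $x$.

We also need a version with $r=\lfloor m/2\rfloor$ coordinates. For $0\le\alpha\le1/2$ and $v^j=e_{2j-1}-e_{2j}$, let
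$$w(x,u)=\frac12+\sum_{j=1}^r\Big(\frac{\alpha u_j^2}{8r}-\frac{\langle v^j,x\rangle u_j}{4}\Big),\qquad u\in[-1,1]^r.\tag{3}$$

Finally we record the standard bound
$$V_{\rm fix}\ge\max\Big\{\varepsilon,\ \tfrac14(1+3n/r)^{-1/2}\Big\}.\tag{4}$$
For the first term, take two actions with constant losses $0$ and $\varepsilon$, and always reply with the worse one.

For the second term, take (3) with $\alpha=0$ and independent moves uniform on $e_1,\dots,e_{2r}$. The expected loss is $1/2$, while $\Phi(\bar\vartheta_n)=\frac12-\frac1{4n}\sum_j|\langle v^j,S_n\rangle|$. Each $\langle v^j,S_n\rangle$ has second moment $t=n/r$ and fourth moment at most $t+3t^2$. By Hölder's inequality its mean absolute value is at least $t(1+3t)^{-1/2}$, which gives (4).

## III. GENERAL THEOREMS

We begin with an estimate for Hannan's randomization. Let $Z$ be uniform on $[0,1]^m$. For Borel $f$ with values in $[0,1]$, $\eta>0$ and $s\ge0$,
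$$|\mathsf Ef(y+\eta Z+se_i)-\mathsf Ef(y+\eta Z)|\le s/\eta.\tag{5}$$

**Lemma 1.** *Let $0<\eta_1\le\eta_2\le\dots$, let $Y_k=S_{k-1}+\eta_kZ$, and forecast $x_k=Y_k/[Y_k]$. If $b_k$ is $\varepsilon_k$-optimal for each $k$, then*
$$nR_n\le\frac{m\eta_n}{2}+\sum_{k=1}^n\Big(\frac1{\eta_k}+2\sqrt{\varepsilon_k(m+k/\eta_k)}\Big).$$

Proof: Fix $k$ and $L>0$. The function $D(y)=(\Phi(y)-\Phi(y-L\vartheta_k))/L$ has values in $[0,1]$. By concavity,
$$D(Y_k+(L+1)\vartheta_k)\le\Phi(Y_k+\vartheta_k)-\Phi(Y_k).$$
Hence (1) and (5) give
$$\mathsf E\langle\vartheta_k,b_k(Y_k)\rangle\le\mathsf E\big(\Phi(S_k+\eta_kZ)-\Phi(S_{k-1}+\eta_kZ)\big)+\frac{L+1}{\eta_k}+\frac{\varepsilon_k(k+m\eta_k)}{L}.$$
Take the infimum over $L$ and sum over $k$. Since $\Phi$ and $\eta_k$ are nondecreasing, the differences of $\Phi$ add up to at most $\mathsf E\Phi(S_n+\eta_nZ)\le\Phi(S_n)+m\eta_n/2$. ∎

**Theorem 1.** *For all $m\ge2$, $n\ge1$ and $0<\varepsilon\le1$,*
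$$V\asymp\min\Big\{1,\ \sqrt{m/n}+(m\varepsilon)^{1/3}\Big\}.$$
*The upper bound is attained by a frequency rule.*

Proof: Put $\gamma=\sqrt{m/n}+(m\varepsilon)^{1/3}$. Always $R_n\le1$. If $\gamma\le1$, Lemma 1 with $\eta_k=\gamma n/m$ gives
$$R_n\le\frac\gamma2+\frac m{\gamma n}+2\sqrt{2m\varepsilon/\gamma}\le5\gamma.$$

For the lower bound take the game (3) with $\alpha=\min\{1/2,(8r\varepsilon)^{1/3}\}$. Let $u^*(x)$ be its exact reply, and let $J(x)=\{j:|u_j^*(x)|\le1/2\}$. For $y\in\{e_1,\dots,e_{2r}\}$ define the strategy $b^y$ by
$$u_j=u_j^*(x)-\alpha\langle v^j,y\rangle\,1_{\{j\in J(x)\}}.$$
At most one coordinate is moved, and it is moved by $\alpha$ from an interior minimum. The error is therefore at most $\alpha^3/(8r)\le\varepsilon$.

Now fix $x$ and let $y$ be uniform. The linear terms of (3), evaluated at the state $y$, have expected sum $\alpha|J(x)|/(4r)$. The quadratic terms contribute at least $\alpha(r-|J(x)|)/(32r)$. Thus
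$$\mathsf E\langle y,b^y(x)\rangle\ge\frac12+\frac\alpha{32}\qquad\text{for every }x\in H.\tag{6}$$

Choose the moves independently and uniformly from $e_1,\dots,e_{2r}$, and set $b_k=b^{\vartheta_k}$. Under any rule, $x_k$ is independent of $\vartheta_k$. As $\Phi(\bar\vartheta_n)\le1/2$, some realization has $R_n\ge\alpha/32$. Together with (4) this proves the theorem. ∎

A fixed strategy cannot be told at each step in which direction to err. Against a frequency rule, however, it can sometimes read this direction from the forecast. To arrange this, we need sequences which have long runs but which a frequency rule cannot distinguish from independent trials.

Say that one random sequence *imitates* another if, for every $k$, the pair consisting of the sum of the first $k-1$ terms and the $k$-th term has the same distribution in both. The next construction is in the spirit of lifted Markov chains [14].

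**Lemma 2.** *Let $a\ge1$. Bernoulli trials whose success probability is drawn from the Beta$(a,a)$ distribution are imitated by a binary sequence $\xi_1,\xi_2,\dots$, with partial sums $T_t$, such that for all $t\ge1$:*

1. *$\mathsf P(\xi_{t+1}\ne\xi_t)\le\sqrt a/t$;*
2. *if $T_t\le t/2$ and $\xi_t=1$, then $\xi_{t+1}=1$.*

Proof: In the mixed Bernoulli trials, given $s$ successes in the first $t$, the $t$-th trial is a success with probability $s/t$, and the next with probability $(s+a)/(t+2a)$. Take the maximal coupling of these two Bernoulli distributions.

Let $\xi_1$ be a fair bit. Given $\xi_1,\dots,\xi_t$ with sum $s$, draw $\xi_{t+1}$ as the second coordinate of this coupling, conditioned on the first being $\xi_t$. If $(T_{t-1},\xi_t)$ has the required distribution, then so has $(T_t,\xi_t)$, and hence so has $(T_t,\xi_{t+1})$. This proves imitation by induction.

Assertion 2 holds because $s/t\le(s+a)/(t+2a)$ when $s\le t/2$. The variable $T_t/t$ has mean $1/2$ and variance $(t+2a)/(4t(2a+1))$, so
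$$\mathsf P(\xi_{t+1}\neq\xi_t)=\frac{2a}{t+2a}\,\mathsf E\Big|\frac{T_t}{t}-\frac12\Big|\le\frac{a}{\sqrt{t(t+2a)(2a+1)}}\le\frac{\sqrt a}{t}.\qquad∎$$

**Lemma 3.** *Suppose that a frequency rule has $R_n\le\rho$ for all games, fixed $0$-optimal strategies and moves, where $\rho\ge n^{-1/2}$. Let Nature's moves imitate a sequence which is independent and identically distributed given a random probability vector $q$, with mean $q$. Then $\mathsf ER_n\ge0$ for every nonrandom game and strategy. Moreover, for $v\in[-1,1]^m$ and $\rho\le h\le1$,*
$$\sum_{n/10\le t<n}\mathsf P\big(|\langle v,x_{t+1}-\bar\vartheta_t\rangle|>h\big)\le\frac{72n\rho}{h},\tag{7}$$
$$\sum_{k=1}^n\mathsf P\big(|\langle v,x_k\rangle|>h\big)\le\frac{32n\rho}{h}+\frac{4n\,\mathsf E\langle v,q\rangle^2}{h^2}.\tag{8}$$

Proof: For a frequency rule, $\mathsf ER_n$ and the left sides of (7) and (8) depend only on the distributions of the pairs $(S_{k-1},\vartheta_k)$. We may therefore pass to the imitated sequence and condition on $q$.

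The expected loss at each step is then at least $\Phi(q)\ge\mathsf E\Phi(\bar\vartheta_n)$. This gives the first assertion.

Next consider $G(h/4,v')$, where $v_i'=(v_i-\langle v,q\rangle)/2$. Its exact reply has expected loss $\frac12+\frac h{32}\mathsf Eu^*(x_k)^2$ at step $k$, and $|u^*(x)|=1$ whenever $|\langle v,x-q\rangle|\ge h/2$. The regret bound thus gives
$$\sum_{k=1}^n\mathsf P\big(|\langle v,x_k-q\rangle|\ge h/2\big)\le32n\rho/h.$$
For $t\ge n/10$, Chebyshev's inequality gives
$$\mathsf P\big(|\langle v,\bar\vartheta_t-q\rangle|\ge h/2\big)\le\frac{40}{nh^2}\le\frac{40\rho}{h},$$
and (7) follows. For (8), average over $q$ and use $\mathsf P(|\langle v,q\rangle|\ge h/2)\le4\mathsf E\langle v,q\rangle^2/h^2$. ∎

**Theorem 2.** *Let $n\ge1$ and $0<\varepsilon\le1$. If $m=2$, then*
$$V_{\rm fr}\asymp n^{-1/2}+\varepsilon^{1/2}.$$
*If $m\ge3$, then*
$$c\,(n^{-1/2}+\varepsilon^{1/3})\le V_{\rm fr}\le5\big(\sqrt{m/n}+(m\varepsilon)^{1/3}\big).$$

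Proof: The last inequality was obtained in the proof of Theorem 1.

*Upper bound for $m=2$.* Let $b$ be $\varepsilon$-optimal. Put
$$\phi(p)=\Phi(p,1-p),\qquad g(p)=\langle e_1-e_2,b(p,1-p)\rangle,\qquad\psi(p)=\phi(0)+\int_0^pg.$$
Inequality (1) with $q=\pm(e_1-e_2)$ gives
$$\frac{\phi(p+L)-\phi(p)-\varepsilon}{L}\le g(p)\le\frac{\phi(p)-\phi(p-L)+\varepsilon}{L}.$$
As $\phi$ is 1-Lipschitz, integration yields $|\psi-\phi|\le L+\varepsilon/L$ on $[0,1]$. Taking $L=\sqrt\varepsilon$, we see that $\Psi(y)=[y]\psi(y_1/[y])$ satisfies $|\Psi(y)-\Phi(y)|\le2\sqrt\varepsilon\,[y]$ on the open positive quadrant.

On segments parallel to $e_1$ or $e_2$, the function $\Psi$ is absolutely continuous. With $p=y_1/[y]$, its derivative is almost everywhere $\psi(p)+(1-p)g(p)$ or $\psi(p)-pg(p)$, respectively. The two coordinates of $b(y)$ are given by the same expressions, with $\psi(p)$ replaced by $\langle(p,1-p),b(y)\rangle$, which is at most $\psi(p)+3\sqrt\varepsilon$. Therefore
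$$\int_0^1\langle e_i,b(y+se_i)\rangle\,ds\le\Psi(y+e_i)-\Psi(y)+3\sqrt\varepsilon .$$

Use the rule of Lemma 1 with $\eta_k=\eta=\sqrt n$. By (5) and the last display, the total expected loss is at most
$$\mathsf E\big(\Psi(S_n+\eta Z)-\Psi(\eta Z)\big)+3n\sqrt\varepsilon+\frac n\eta\le\Phi(S_n)+2\sqrt n+9n\sqrt\varepsilon .$$

*Preparation for the lower bounds.* Take any frequency rule, and let $\rho$ be eight times its worst regret over fixed $\varepsilon$-optimal strategies. By (4), $\rho\ge n^{-1/2}$. It remains to show that $\rho\ge c\varepsilon^{1/2}$ for $m=2$ and $\rho\ge c\varepsilon^{1/3}$ for $m\ge3$. Let $K$ be a large absolute constant. We may assume $\rho\le1/(2K^3)$, so that $n\ge4K^6$.

Take $\xi$ from Lemma 2 with $a=1$. Put $s=T_n$ and $t_0=\lceil n/10\rceil\le n/9$, and consider the event
$$\mathcal E=\{\xi_n=0,\ n/40\le s\le n/20\}.$$
Since $s$ is uniform on $\{0,\dots,n\}$ and $\mathsf P(\xi_n=0\mid s)=1-s/n$, we have $\mathsf P(\mathcal E)\ge1/50$. Assertion 2 of Lemma 2, applied backwards from $n$, shows that
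$$\xi_t=0\ \text{ and }\ T_t=s\quad\text{for }t_0\le t\le n,\quad\text{on }\mathcal E.\tag{9}$$

In both cases we fix a quadratic game and draw moves to which Lemma 3 applies. Off $\mathcal E$ we use the exact strategy. On $\mathcal E$ we shift it by a function $d(x)$, which may depend on the drawn sequence. Each realization thus specifies a single strategy for the whole play. The exact strategy has nonnegative mean regret by Lemma 3, so $n\rho$ is at least the expected additional loss caused by the shift.

*Lower bound for $m=2$.* Let $\vartheta_k=e_1$ exactly when $\xi_k=1$, and use $G(2,e_1)$. Put $\delta=\sqrt\varepsilon/2$. Let $d(x)=\delta$ if $0\le\langle e_1,x\rangle\le1$, and $d(x)=0$ otherwise. By (2) the shifted strategy is $\varepsilon$-optimal. With $p_k=\langle e_1,x_k\rangle$, its additional loss at step $k$ is at least
$$\frac\delta4\big(p_k1_{[0,1]}(p_k)-\xi_k\big).$$

Let $B$ count the $t$ with $t_0\le t<n$ and $|p_{t+1}-T_t/t|>1/K$. By (7), $\mathsf EB\le36n/K^2$. On $\mathcal E$ we have $T_t/t=s/t\in[1/40,1/2]$ for $t_0\le t<n$. The total additional loss on $\mathcal E$ is therefore at least
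$$\frac\delta4\Big(\sum_{t=t_0}^{n-1}\frac st-\frac nK-B-s\Big)\ge\frac\delta4\Big(\frac n{40}-\frac nK-B\Big),$$
where we used $\log(n/t_0)\ge\log9>2$. For large $K$, taking expectations gives $\rho\ge c\delta$.

*Lower bound for $m\ge3$.* Here the frequency of the third state serves as a clock. Put
$$h=K\rho,\qquad a=(K^2\rho)^{-2},\qquad\alpha=K^3\rho\le\tfrac12,\qquad\delta=\min\{\tfrac12,\sqrt{\varepsilon/\alpha}\}.$$
Use the game $G(\alpha,v)$ with $v=e_1-e_2$.

Take $\xi'$ from Lemma 2 with parameter $a$, independent of $\xi$. If $\xi_k=1$, let $\vartheta_k=e_3$. Otherwise let $\vartheta_k$ be $e_1$ or $e_2$ according as the first unused term $\xi'_{k-T_k}$ is 1 or 0. Conditioning on $(T_{k-1},\xi_k)$ shows that these moves imitate independent trials with
$$q=\big((1-\pi)\pi',\ (1-\pi)(1-\pi'),\ \pi,\ 0,\dots,0\big),$$
where $\pi$ is uniform and $\pi'$ is an independent Beta$(a,a)$ variable. In particular $\mathsf E\langle v,q\rangle^2\le1/(2a)$.

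Let $I=\{t_0+1,\dots,n\}$. By (9), on $\mathcal E$ and for $k\in I$,
$$\sigma_k:=\langle v,\vartheta_k\rangle=2\xi'_{k-s}-1,\qquad\langle e_3,\bar\vartheta_{k-1}\rangle=\frac{s}{k-1}.$$
On $\mathcal E$, let $\hat k(x)$ be the least $k\in I$ minimizing $|\langle e_3,x\rangle-s/(k-1)|$, and define
$$d(x)=-\delta\,\sigma_{\hat k(x)}\,1_{\{|\langle v,x\rangle|\le\alpha/2\}}.$$
The shifted strategy is $\varepsilon$-optimal by (2).

Call a step $k\in I$ *good* if

- (a) $|\langle e_3,x_k-\bar\vartheta_{k-1}\rangle|\le h$;
- (b) $|\langle v,x_k\rangle|\le\alpha/2$;
- (c) $\sigma_l=\sigma_k$ for all $l\in I$ with $|l-k|\le80hn$.

Condition (a) implies $s|\hat k(x_k)-k|/n^2\le2h$, and so $|\hat k(x_k)-k|\le80hn$. At a good step we therefore have $d(x_k)=-\delta\sigma_k$. By (2), the additional loss is at least $\frac\delta4\cdot\frac34$ at a good step, and at least $-\frac\delta4\cdot\frac54$ at any other step.

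Let $B_1$ and $B_2$ count the failures of (a) and (b) in $I$. By (7) and (8),
$$\mathsf EB_1\le72n/K,\qquad\mathsf EB_2\le64n/K^3+8n/K^2.$$
Let $W$ count the $j$ with $n/20\le j<n$ and $\xi'_j\ne\xi'_{j+1}$. On $\mathcal E$, the sequence $(\sigma_k)_{k\in I}$ changes sign at most $W$ times. Each change violates (c) for at most $160hn$ steps. Lemma 2 gives $\mathsf EW\le20\sqrt a$, so $160hn\,\mathsf EW\le3200n/K$.

The total additional loss on $\mathcal E$ is at least
$$\frac\delta4\Big(\frac34n-2\,(t_0+B_1+B_2+160hnW)\Big).$$
Since $\frac34n-2t_0\ge n/2$, we obtain $\rho\ge\frac\delta4\big(\frac1{100}-\frac CK\big)\ge c\delta$ for large $K$. If $\delta=1/2$, we are done. Otherwise $\rho\ge c\sqrt{\varepsilon/(K^3\rho)}$, which gives $\rho\ge c\varepsilon^{1/3}$. ∎

To show that general rules do much better, we need an inequality for the normal distribution.

**Lemma 4.** *Let $N$ be standard normal, $\tau\ge1$ and $\kappa=1/(3\tau)$. Every nonincreasing $f:\mathbb R\to[0,1]$ satisfies*
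$$\mathsf Ef(N+1)\le\mathsf E(1+\kappa N)f(N)+e^{-\tau^2/2}.$$

Proof: Integrating over level sets, it suffices to treat the indicator of $(-\infty,t)$. If $\varphi$ is the normal density, the claim becomes
$$\kappa\varphi(t)\le\int_{t-1}^t\varphi+e^{-\tau^2/2}.$$
This is clear for $t<-\tau$. For $t\ge-\tau$,
$$\int_{t-1}^t\varphi=\varphi(t)\int_0^1e^{ts-s^2/2}\,ds\ge\varphi(t)\,e^{-1/2}\,\frac{1-e^{-\tau}}{\tau}\ge\kappa\varphi(t).\qquad∎$$

**Theorem 3.** *Let $m\ge2$, $n\ge1$, $0<\varepsilon\le1$ and $\lambda=1+\log\min(n,1/\varepsilon)$. Then*
$$c\,(n^{-1/2}+\varepsilon)\le V_{\rm fix}\le Cm\big(\lambda^{3/4}n^{-1/2}+\lambda^{3/2}\varepsilon\big).$$

Proof: The lower bound is (4). For the upper bound we may assume $\varepsilon\ge1/n$, because $V_{\rm fix}$ is nondecreasing in $\varepsilon$ and $(1+\log n)^{3/4}\le C\sqrt n$. Put
$$\tau=\sqrt{2\lambda},\qquad\kappa=1/(3\tau),\qquad\Lambda=2m\lambda/\kappa,\qquad\eta=n\varepsilon\ge1.$$
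We must show that $V_{\rm fix}\le C(\Lambda\varepsilon+\sqrt{m\Lambda/n})$, and so we may also assume $\Lambda\varepsilon\le1$.

*Reduction to a known distribution of moves.* We argue as in the minimax proof of calibration [15]. There are finitely many sequences of moves, and for each of them $\sup_{A,b}R_n$ is a convex function of the rule. By the separating hyperplane theorem, there is a distribution of the moves under which every rule satisfies
$$\mathsf E\sup_{A,b}R_n\ge V_{\rm fix}.$$
It suffices to construct one good rule for this distribution. Let $q_k=\mathsf E(\vartheta_k\mid\vartheta_1,\dots,\vartheta_{k-1})$ and $\zeta_k=\vartheta_k-q_k$.

*The rule.* Start from the vector $\mu_0=(\eta/\kappa)(1,\dots,1)$ and the matrix $M_0=\eta\,\mathrm{Id}$. Write $M_{k-1}^{-1}q_k=\beta_k\omega_k$, where $\beta_k>0$ and $\omega_k$ is a Euclidean unit vector. Set
$$\mu_k=\mu_{k-1}+q_k,\qquad M_k=M_{k-1}+\kappa q_k\omega_k^{\top}=M_{k-1}(\mathrm{Id}+\kappa\beta_k\omega_k\omega_k^{\top}).$$
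Then $M_k\omega_k=L_kq_k$ with $L_k=1/\beta_k+\kappa$. For an independent standard normal vector $U\in\mathbb R^m$, put
$$X_k=\mu_k+M_kU,\qquad Y_k=X_k+2L_kq_k.$$
The forecast is $Y_k/[Y_k]$ if $[Y_k]>0$, and $e_1$ otherwise. Accordingly, write $b(y)=b(e_1)$ when $[y]\le0$. All the parameters with index $k$ are determined by the first $k-1$ moves.

The matrices $M_kM_k^\top$ increase from $\eta^2\,\mathrm{Id}$, so $\beta_k\le1$. We now use the determinant argument familiar from online regression. Since $M_n$ has operator norm at most $\eta+\kappa n$,
$$\prod_{k=1}^n(1+\kappa\beta_k)=\frac{\det M_n}{\det M_0}\le(1+\kappa/\varepsilon)^m\le e^{m\lambda}.$$
As $\log(1+t)\ge t/2$ on $[0,1]$, it follows that
$$\sum_{k=1}^n\beta_k\le\Lambda.\tag{10}$$

*Loss against the conditional means.* Fix the moves, the game and an $\varepsilon$-optimal $b$, and let $\mathsf E_U$ denote expectation over $U$. The variable $[X_k]$ is normal with mean $[\mu_k]=m\eta/\kappa+k\le3n/2$. Its standard deviation is at most $\eta\sqrt m+\kappa k\le\kappa[\mu_k]$. Hence $\mathsf E_U[X_k]^+\le2n$, and the event $[Y_k]\le0$ has probability at most $e^{-1/(2\kappa^2)}\le\varepsilon$.

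Let $D(y)\in[0,1]$ be the right derivative of $\Phi$ at $y$ in the direction $q_k$. By (1) with $L=L_k$, and by concavity,
$$\mathsf E_U\langle q_k,b(Y_k)\rangle\le\mathsf E_UD(X_k+L_kq_k)+\varepsilon(2n\beta_k+3).$$

Put $N=\langle\omega_k,U\rangle$, and condition on the component of $U$ orthogonal to $\omega_k$. Increasing $N$ by 1 adds $L_kq_k$ to $X_k$. Thus $D(X_k)$ is a nonincreasing function of $N$, and Lemma 4 applies, with $e^{-\tau^2/2}\le\varepsilon$. Moreover $X_k-X_{k-1}=(1+\kappa N)q_k$, so concavity gives
$$(1+\kappa N)D(X_k)\le\Phi(X_k)-\Phi(X_{k-1}),$$
whatever the sign of $1+\kappa N$. Consequently
$$\mathsf E_U\langle q_k,b(Y_k)\rangle\le\mathsf E_U\big(\Phi(X_k)-\Phi(X_{k-1})\big)+\varepsilon(2n\beta_k+4).$$

For the end terms we have $\mathsf E_U\Phi(X_0)\ge-m\eta$ and
$$\mathsf E_U\Phi(X_n)\le\Phi(\mu_n)\le\Phi(S_n)+\frac{m\eta}{\kappa}+\Big\|\sum_k\zeta_k\Big\|_1.$$
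Summing over $k$ and using (10), we obtain
$$nR_n\le4\Lambda n\varepsilon+\Big\|\sum_k\zeta_k\Big\|_1+\sum_k\mathsf E_U\langle\zeta_k,b(Y_k)\rangle.\tag{11}$$
The $\zeta_k$ are martingale differences with $\mathsf E\|\zeta_k\|_2^2\le1$. The middle term therefore has mean at most $\sqrt{mn}$.

*The last term of (11), uniformly in $b$.* Assign step $k$ to the epoch $\lfloor\beta_1+\dots+\beta_k\rfloor$. By (10), the epochs have numbers between $0$ and $\Lambda$. Let $p$ be the first step of the epoch of $k$, so that $\sum_{p<l\le k}\beta_l<1$. With $B_l=M_p^{-1}M_l$ we have
$$M_p^{-1}(Y_k-\mu_p)=z+B_kU,\qquad z=\sum_{p<l\le k}\beta_lB_{l-1}\omega_l+2B_k\omega_k.$$

For $p\le l\le k$, the matrix $B_l$ is the ordered product of the factors $\mathrm{Id}+\kappa\beta_i\omega_i\omega_i^\top$, $p<i\le l$. Its singular values are thus at least 1, and their product is at most $e^\kappa$. It follows that $\|z\|_2\le3e^\kappa\le4$. Also, $B_kB_k^\top$ has eigenvalues $1+t_i$ with $t_i\ge0$ and $\sum_it_i\le e^{2\kappa}-1\le2/3$.

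Let $f_k$ be the density of $z+B_kU$ with respect to the standard normal distribution $\Gamma$ on $\mathbb R^m$. Gaussian integration in an eigenbasis of $B_kB_k^\top$ gives
$$\|f_k\|_{L^2(\Gamma)}^2=\prod_i(1-t_i^2)^{-1/2}\exp\frac{z_i^2}{1-t_i}\le C.$$

For a state $i$ and an epoch $j$ put
$$W_{ij}=\Big\|\sum_{k\text{ in epoch }j}\langle e_i,\zeta_k\rangle f_k\Big\|_{L^2(\Gamma)}.$$
Within an epoch, all the $f_k$ are integrated against the same function $y\mapsto b(\mu_p+M_py)$, whose coordinates lie in $[0,1]$. This is the point at which the strategy must be fixed. The last term of (11) is therefore at most $\sum_{i,j}W_{ij}$, which does not depend on $A$ or $b$.

Both $f_k$ and the epoch of $k$ are determined before $\vartheta_k$. Orthogonality of martingale differences in $L^2(\Gamma)$ gives $\sum_{i,j}\mathsf EW_{ij}^2\le Cn$. By the Cauchy–Schwarz inequality,
$$\mathsf E\sum_{i,j}W_{ij}\le C\sqrt{m(\Lambda+1)n}.$$
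Inserting this in (11) completes the proof. ∎

We do not know whether the logarithmic factors in Theorem 3 are needed, or what the best dependence on $m$ is in Theorems 2 and 3.

## IV. APPLICATION TO PLAY OF UNKNOWN LENGTH

We return to the setting of [2], in which the rule does not depend on $n$ and the strategy $b_k$ is $\varepsilon_{k-1}$-optimal. The assumption on the tolerances in Theorem 3 of that paper is
$$\sum_{k=1}^n\big((k+1)\varepsilon_k+\varepsilon_{k-1}\big)=O(\sqrt n).\tag{C}$$

**Theorem 4.** *Let $m\ge2$, and let $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$. No regularity of the strategies is assumed.*

1. *If* (C) *holds, there is a frequency rule for which $R_n\le O(n^{-1/2})$, uniformly over games, moves and $\varepsilon_{k-1}$-optimal strategies $b_k$.*
2. *If* (C) *fails, there is a single game such that, for every rule, some sequence of moves and some $\varepsilon_{k-1}$-optimal strategies $b_k$ give $\limsup_n\sqrt n\,R_n=\infty$.*

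Proof: By monotonicity, the left side of (C) is at least $n^2\varepsilon_n/2$. Hence (C) implies $\varepsilon_k=O(k^{-3/2})$, and the converse is immediate. Assertion 1 now follows from Lemma 1 with $\eta_k=\sqrt k$.

Suppose that (C) fails, so that $k^{3/2}\varepsilon_k$ is unbounded. Put $n_0=0$, and choose $n_j\ge2n_{j-1}$ such that $\alpha_j=4^j/\sqrt{n_j}$ satisfies $\alpha_j\le1/2$ and $\alpha_j^3\le\varepsilon_{n_j}$. Let $w_j$ be the loss of $G(\alpha_j,e_1-e_2)$. Our game has actions $u\in[-1,1]^{\mathbb N}$ and loss
$$w(x,u)=\sum_{j\ge1}2^{-j}w_j(x,u_j).$$
Again $\Phi\le1/2$ on $H$.

Choose the moves independently and uniformly from $\{e_1,e_2\}$. For $n_{j-1}<k\le n_j$, let $b_k$ reply exactly in every coordinate except the $j$-th. In that coordinate let it act as $b^{\vartheta_k}$ in the proof of Theorem 1, with $r=1$ and $\alpha=\alpha_j$. Its error is at most $\alpha_j^3\le\varepsilon_{k-1}$.

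Let $\ell_k\in[0,1]$ be the loss at step $k$, averaged over the forecast. It is a function of $\vartheta_1,\dots,\vartheta_k$. Each unshifted coordinate has conditional mean loss at least $1/2$, so (6) gives
$$\mathsf E(\ell_k\mid\vartheta_1,\dots,\vartheta_{k-1})\ge\frac12+\frac{2^{-j}\alpha_j}{32},\qquad n_{j-1}<k\le n_j.$$
Let $Q_n$ be the sum over $k\le n$ of the differences between $\ell_k$ and these conditional means. Then $\mathsf EQ_n^2\le n$. Since $n_j-n_{j-1}\ge n_j/2$,
$$\sqrt{n_j}\,R_{n_j}\ge\frac{2^j}{64}+\frac{Q_{n_j}}{\sqrt{n_j}}.$$
By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $|Q_{n_j}|\le j\sqrt{n_j}$ for all large $j$. Almost every realization therefore has the required property. ∎

Assertion 2 does not extend to the regular strategies of [2]. Regularity requires the loss vectors of $b_\varepsilon$ and $b_{\varepsilon'}$ to differ everywhere by at most $\varepsilon+\varepsilon'$ in each coordinate. Comparison with more accurate members of the family then shows that $\sum_{k\le n}\varepsilon_k=O(\sqrt n)$ already suffices. For monotone tolerances, condition (C) is thus stronger than regular replies need, and it is exactly what arbitrary $\varepsilon$-optimal replies need.

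## Summary

A player forecasts Nature's next move from her earlier ones, and an arbitrary $\varepsilon$-optimal reply to the forecast is used in a bounded game with $m$ states. The forecasts take no account of the game or of the replies, and the moves are fixed in advance. If the way of replying may change with time, the minimax expected average regret over $n$ steps has order $\min\{1,\sqrt{m/n}+(m\varepsilon)^{1/3}\}$.

Suppose instead that the way of replying is fixed, and so is $m$. The best rule based on counts of past states then has regret of order $n^{-1/2}+\varepsilon^{1/2}$ for two states and $n^{-1/2}+\varepsilon^{1/3}$ for three or more. A rule which knows $n$ and $\varepsilon$, uses the whole past and may forecast outside the simplex attains $n^{-1/2}+\varepsilon$ up to logarithmic factors.

For nonincreasing tolerances and replies that need not be regular, the accuracy condition of Jílovec and Šubert is necessary and sufficient for a regret bound of order $n^{-1/2}$.
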